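# POLYNOMIAL STRUCTURE OF COMMON REGRESSORS FROM THE DIMENSION OF RANDOMLY WARPED CURVES

Claude

*Autonomous unpublished manuscript*

Kneip (1994) inferred that a family of regression curves was polynomial in $\log x$ because its estimated dimension did not grow when some of the curves were warped. We ask what such evidence proves if the curves are only approximately low-dimensional. Let $f\in L^2([0,1]^d)$, let $V$ be any linear model with fewer than $\binom{r+d}{d}$ regressors, and let $S$ be a uniformly distributed affine map within a small distance $\delta$ of the identity. We show that, outside an event of probability $Cs$, the warped model $V\circ S$ leaves a residual at least $(s\delta)^r$ times that of the best polynomial of degree below $r$. The constant depends only on $d$ and $r$, and the exponent cannot be improved. In Gaussian white noise, one random warp per curve then turns the eigenvalue test for dimension $L$ into a test of polynomial structure. It attains the minimax rate over Sobolev classes without conditions on eigenvalues, lack of fit being measured on an inner window and without the $L$ worst curves. For $d=1$ this fails for every fixed finite set of warps and, if $r\ge3$, for translations and dilations used separately.

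*AMS 2020 subject classification.* 62G10, 62R10, 41A10.

*Keywords and phrases.* Curve data, principal components, warping, small-ball probability, polynomial approximation.

**1. Introduction.** Suppose that regression curves $m_1,\dots,m_N$ are to be described by a few common functions,

$$m_j=\sum_{l=1}^L\theta_{jl}\,g_l,\qquad j=1,\dots,N.\tag{1.1}$$

Kneip (1994) estimates the smallest such $L$ from the trailing eigenvalues of the smoothed second-moment matrix. In his Section 6 he uses the same estimator to find a formula for the $g_l$. He warps the argument of half of the curves and estimates the dimension again. For household expenditure data the estimate did not change under $X\mapsto tX$ or $X\mapsto X^t$. In the variable $\log X$ these maps are translations and dilations, and a finite-dimensional space invariant under both consists of polynomials. This led him to a quartic in $\log X$.

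The last step concerns exact invariance, whereas data show only that some trailing eigenvalues are small. *If warped curves are nearly $L$-dimensional, how nearly polynomial must the curves be?* There are three obstacles to an answer.

1. The fitted space need not be nearly invariant. Kneip's five leading eigenvalues range from about 18,670 to 1.5, and the weak directions are hardly constrained.
2. The polynomial part of a curve can be arbitrarily large compared with the lack of fit. A useful bound must not involve the size of the curves.
3. Only finitely many warps can be tried, all close to the identity.

We show that randomization removes all three. Theorem 1 says that a fixed linear model of dimension less than $\binom{r+d}{d}$, after a small random affine change of its argument, is unlikely to fit any given curve much better than the polynomials of degree below $r$. No regularity of the model or the curve is needed. Theorem 2 deduces a lower bound for the trailing eigenvalues of warped curves, and Theorem 3 gives a rate-optimal test in white noise. Theorem 4 shows, for $d=1$, that fixed finite sets of warps cannot replace the random ones, nor can the two families above when $r\geq3$.

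The exact theory is well developed. Finite-dimensional translation-invariant spaces consist of exponential polynomials [Anselone and Korevaar (1964)]. Almira and Hu (2025) identify groups whose addition forces ordinary polynomials, and Lee and Kondor (2026) use the classification of affine-invariant spaces to justify polynomial models. These results give no bound under approximate invariance. Shulman (1996) studies approximate versions on amenable groups, under hypotheses that involve the whole group. Whitney's (1957) inequality bounds the distance to polynomials by a known difference operator. Here the functionals that annihilate the model are unknown and may be adapted to the curve. Theorem 1 has the form of the inequality of Carbery and Wright (2001), but the fitting error is not a polynomial in the warp, and in general is not even smooth. Rank tests such as those of Lewbel (1991) and Chakraborty and Panaretos (2022) concern the dimension itself. We know of no earlier small-ball bound of the present kind, and of no earlier analysis of the warping device.

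Section 2 fixes the setting and Section 3 describes the test. Section 4 contains the positive results and Section 5 the negative ones. Section 6 returns to the expenditure example. All proofs are in the Appendix.

**2. Basic settings.**

2.1. *Warps.* Let $J=[0,1]^d$, and let $J\subset J_1\subset J_2$ be closed cubes, each in the interior of the next. An affine map $S(x)=a+Bx$ is identified with its $D:=d+d^2$ entries, and $|\cdot|$ is the maximum norm of these entries. Put

$$\mathcal S_\delta:=\{S:|S-\mathrm{id}|\le\delta\}.$$

ASSUMPTION 1. *We have $0<\delta\le1/(4d)$, and $S(J)\subset J_1\subset S(J_2)$ for all $S\in\mathcal S_\delta$.*

This is assumed throughout. The margins between the cubes may be as thin as desired if $\delta$ is small.

2.2. *Lack of fit.* Let $\mathcal P_k$ be the polynomials of total degree at most $k$, and let $p_k:=\dim\mathcal P_k=\binom{k+d}{d}$. We write $\operatorname{dist}_A$ for distance in $L^2(A)$. Fix integers $r\ge1$ and $L$ with

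$$p_{r-1}\le L<p_r.\tag{2.1}$$

For $d=1$ this means $L=r$. Set

$$\mathcal E(f):=\operatorname{dist}_J(f,\mathcal P_{r-1}).$$

For curves $m_1,\dots,m_N\in L^2(J_2)$, with $N>L$, order the numbers $\mathcal E(m_j)$ as $\mathcal E_{(1)}\ge\dots\ge\mathcal E_{(N)}$ and define

$$\Delta^2:=\frac1N\sum_{j>L}\mathcal E_{(j)}^2.$$

The $L$ worst curves have to be omitted. If only $L$ curves are nonzero, the warped family has dimension at most $L$ whatever their shape.

Given warps $S_j(x)=a_j+B_jx$ in $\mathcal S_\delta$, define on $J_1$

$$m_j^*:=|\det B_j|^{-1/2}\,m_j\circ S_j^{-1},$$

and put

$$\Lambda_L:=\inf_{\dim V\le L}\frac1N\sum_{j=1}^N\operatorname{dist}_{J_1}(m_j^*,V)^2.$$

This is the sum of the eigenvalues of $N^{-1}\sum_j m_j^*\otimes m_j^*$ beyond the $L$th.

**3. The test procedure.** We use the white noise version of the regression model,

$$dY_j(x)=m_j(x)\,dx+n^{-1/2}\,d\mathbb W_j(x),\qquad x\in J_2,\tag{3.1}$$

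with independent Brownian sheets $\mathbb W_j$ and $n\ge1$. Let $e_1,\dots,e_h$ be orthonormal in $L^2(J_1)$, with $h>L$, and let $W_h$ be the projection onto their span. The hypothesis is

$$H_0:\quad m_1,\dots,m_N\in\mathcal P_{r-1}.$$

1. Draw $S_1,\dots,S_N$ uniformly from $\mathcal S_\delta$, independently of each other and of the data.
2. Form the $N\times h$ matrix $Z$ with entries
$$Z_{jk}:=(n|\det B_j|)^{1/2}\int_{S_j^{-1}(J_1)}e_k(S_jx)\,dY_j(x).$$
3. Let $\operatorname{res}(Z)$ be the sum of the squared singular values of $Z$ beyond the $L$th. Reject $H_0$ if it exceeds the upper $\alpha$-quantile of $\chi^2_\vartheta$, where $\vartheta:=(N-L)(h-L)$.

Given the warps, $Z=M+\Xi$, where $M_{jk}=n^{1/2}\langle m_j^*,e_k\rangle$ and $\Xi$ has independent standard normal entries. Step 3 is thus Kneip's dimension test applied to the warped curves. We use the degrees of freedom of Schott (1984) in place of $N(h-L)$.

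**4. Theoretical results.**

4.1. *A warped model cannot do much better than polynomials.* Write $V\circ S:=\{v\circ S:v\in V\}$.

THEOREM 1. *There is a constant $C$, depending only on $d$ and $r$, with the following property. Let $f\in L^2(J)$, let $V\subset L^2(J_1)$ be a linear space with $\dim V<p_r$, and let $S$ be uniform on $\mathcal S_\delta$. Then, for all $s>0$,*

$$P\Big(\operatorname{dist}_J(f,V\circ S)<(s\delta)^r\,\mathcal E(f)\Big)\le Cs.\tag{4.1}$$

The space $V$ may be chosen with full knowledge of $f$, and may contain $f$. Only the warp is unknown to it. The choice $V=\mathcal P_{r-1}$ gives the error $\mathcal E(f)$ for every $S$. So if the origin and the units of the covariates are uncertain, polynomials are optimal up to a constant factor for each individual curve.

For $d\ge2$ the competitor may be much larger than $\mathcal P_{r-1}$. With $d=10$ and $r=2$, the theorem compares any model having 65 regressors with linear regression, which has 11. The bound on $\dim V$ cannot be relaxed, as $V=\mathcal P_r$ and $f=x_1^r$ show. The dependence on $s$ and $\delta$ cannot be improved either.

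PROPOSITION 1. *For all $d$ and $r$ there are $f$, $V$ with $\dim V=p_r-1$, and $c>0$ such that the probability in (4.1) is at least $cs$, for all $0<s\le1$ and all admissible $\delta$.*

4.2. *Eigenvalues of warped curves.*

THEOREM 2. *Let $m_1,\dots,m_N\in L^2(J_2)$, and let $S_1,\dots,S_N$ be independent and uniform on $\mathcal S_\delta$. Under (2.1) the following hold.*

(i) *For every value of the warps, $\Lambda_L\le N^{-1}\sum_j\operatorname{dist}_{J_2}(m_j,\mathcal P_{r-1})^2$.*

(ii) *For all $s>0$, $P\big(\Lambda_L<(s\delta)^{2r}\Delta^2\big)\le Cs$, where $C$ depends only on $d$ and $r$.*

This answers the question of the Introduction. With high probability, the lack of fit $\Delta$ is at most a constant multiple of $\Lambda_L^{1/2}$. The theorem applies already to $L+1$ copies of one curve, so $L+1$ random warps suffice. Fewer would leave $\Lambda_L=0$.

4.3. *Level and power.* Fix an integer $\nu\ge1$, and let $\mathcal F$ be the set of $m=(m_1,\dots,m_N)$ with $N^{-1}\sum_j\|m_j\|^2_{H^\nu(J_2)}\le1$.

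ASSUMPTION 2. *There is a constant $A$ such that $\|\varphi-W_h\varphi\|_{L^2(J_1)}\le Ah^{-\nu/d}\|\varphi\|_{H^\nu(J_1)}$ for all $h>L$ and $\varphi\in H^\nu(J_1)$.*

Orthonormal polynomials ordered by degree satisfy this assumption. Put

$$\rho:=(n\sqrt N)^{-2\nu/(4\nu+d)},\qquad h_*:=L+\big\lceil(n\sqrt N)^{2d/(4\nu+d)}\big\rceil.$$

THEOREM 3. *Assume (2.1) and (3.1). Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $K,c>0$, not depending on $n$ or $N$, such that the following hold.*

(i) *For all $N,h>L$, the test of Section 3 has level at most $\alpha$.*

(ii) *Under Assumption 2 and with $h=h_*$, it rejects with probability at least $1-\beta$ whenever $m\in\mathcal F$ and $\Delta\ge K\rho$.*

(iii) *If $N\ge2L$, no level $\alpha$ test of $H_0$ has power at least $1-\beta$ throughout $\{m\in\mathcal F:\Delta\ge c\rho\}$.*

Thus a statistic that looks only at dimension attains the best rate available to tests that fit the polynomials directly. There is no condition on the size or spacing of eigenvalues, and none relating $h$ to $N$.

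REMARK 1. The constant in Theorem 1 comes from a compactness argument, and we give no numerical value for it. The critical value of the test does not involve it. Theorem 3 takes the noise level and $\nu$ as known.

**5. Other choices of warps.** Let $d=1$, so that $L=r$. Replace step 1 by any choice of the $S_j$ from a set $\mathcal T\subset\mathcal S_\delta$, made independently of the noise.

THEOREM 4. *Let $d=1$, $N\ge2L$ and $\alpha<\alpha'<1$.*

(i) *Suppose that $\mathcal T$ is finite. For each $\varepsilon>0$ there is a smooth $f$ with $\mathcal E(f)\ge1/2$ such that $m_1=\dots=m_N=f$ gives $\Lambda_L\le\varepsilon^2$ for every choice of the $S_j$. Moreover, for each $K$ and all sufficiently large $n\sqrt N$, the test with $h=h_*$ has power at most $\alpha'$ at some $m\in\mathcal F$ with $\Delta\ge K\rho$.*

(ii) *Suppose that $\mathcal T$ consists of all translations $x\mapsto a+x$ and dilations $x\mapsto Bx$ in $\mathcal S_\delta$. Let $r\ge3$ and $k:=\lceil r/2\rceil$. There are $c,c'>0$ with the following properties. For all small $\varepsilon$, some $m\in\mathcal F$ has $\Delta\ge c\varepsilon$ and $\Lambda_L\le\varepsilon^{2k}$ for every choice of the $S_j$. For any $h>L$, the test has power at most $\alpha'$ at some $m\in\mathcal F$ with $\Delta\ge c'(n\sqrt N)^{-1/(2k)}$.*

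Translations and dilations generate the affine group, so it makes no difference to exact invariance whether they are composed. By (ii), it does make a difference to the rate of testing. The proof of (i) uses the commutativity of the dilation factors. We do not know whether a fixed finite set can work when $d\ge2$.

**6. The expenditure example.** In Kneip's application $d=1$, $L=5$, and the argument is $\log X$. Step 1 gives each curve its own warp $X\mapsto tX^u$, with both $t$ and $u$ random. In the idealized model (3.1), the dimension test then detects departures from quartics of order $\rho\le(n\sqrt N)^{-2/5}$. If each warp is either $tX$ or $X^u$, the same test can miss departures of order $(n\sqrt N)^{-1/6}$. The proof of Theorem 4(ii) does not depend on the position of the origin relative to $J$.

This casts no doubt on Kneip's empirical conclusion, which also used the dimension of the unwarped data and was checked by direct fitting. We have not reanalyzed those data.

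## APPENDIX

Until the end of the proof of Theorem 1, constants depend only on $d$ and $r$, and $\|\cdot\|$ is the norm of $L^2(J)$. Elements of $V$ are extended by zero to $\mathbb R^d$. Let $\Omega$ be the interior of $J$, and let $\bar\varphi_k$ be obtained by averaging $\varphi$ over each dyadic cube of side $2^{-k}$.

We first prove (4.1), in a weak norm, for a compact family of functions. We then show that at least half of the squared lack of fit of any $f$ is carried by dyadic cubes on which $f$, after rescaling, belongs to this family.

We use the piecewise polynomial decomposition of Alpert (1993). Let $X_k$ consist of the functions that agree with an element of $\mathcal P_r$ on each dyadic cube of side $2^{-k}$. For $\kappa\in\{0,1\}$ define increasing chains of spaces by

$$Y^1_k:=X_k,\qquad Y^0_0:=\mathcal P_{r-1},\qquad Y^0_{k+1}:=X_k,\qquad k\ge0.$$

Thus $Y_0^\kappa=\mathcal P_{r+\kappa-1}$. Put $\mathcal W_k^\kappa:=Y^\kappa_{k+1}\ominus Y^\kappa_k$ and

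$$\mathcal K_\kappa:=\big\{g=(g_k)_{k\ge0}:\ g_k\in\mathcal W_k^\kappa,\ \|g_0\|=1,\ \|g_k\|\le3\cdot2^{k/4}\big\}.$$

This set is compact in the product topology. For $f\in L^2(J)$ we write $f\in\mathcal K_\kappa$ if the sequence of its projections onto the $\mathcal W_k^\kappa$ lies in $\mathcal K_\kappa$.

Let $\varphi\in C^1(J)$ and $k\ge1$. Then $g_k\perp\bar\varphi_{k-1}$, and the $L^1$ Poincaré inequality gives $\|\varphi-\bar\varphi_{k-1}\|^2\le C2^{-k}\|\varphi\|_\infty\|\nabla\varphi\|_1$. Hence

$$|\langle g_k,\varphi\rangle|\le C2^{-k/4}\big(\|\varphi\|_\infty\|\nabla\varphi\|_1\big)^{1/2}.\tag{A.1}$$

So $\langle g,\varphi\rangle:=\sum_k\langle g_k,\varphi\rangle$ defines a distribution on $\Omega$, and the pairing is jointly continuous on $\mathcal K_\kappa\times C^1(J)$. Suppose that $\varphi_i\in C_c^\infty(\Omega)$ is bounded in $L^\infty$ and in $W^{1,1}$, and that $\varphi_i\to\varphi$ in $L^2$. Dominated convergence and (A.1) give

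$$\langle g,\varphi_i\rangle\to\sum_k\langle g_k,\varphi\rangle.\tag{A.2}$$

LEMMA 1. *Let $g\in\mathcal K_\kappa$. There are a unit vector $\xi$, an integer $\mu\ge\kappa$, affine functions $\ell_i$, and integers $0\le j_i\le r$ with $\mu+j_i\ge r+\kappa$, such that the distributions*

$$\ell_i^{\,j_i}\,\partial_\xi^{\mu+j_i}g,\qquad i=1,\dots,p_r,$$

*are linearly independent on $\Omega$.*

PROOF. Suppose that $g$ equals some $P\in Y_0^\kappa$ on $\Omega$. The function $g_0$ is a polynomial on each of $2^d$ subcubes. Cutting it off smoothly near their faces gives a sequence $\varphi_i\to g_0$ to which (A.2) applies. Then $1=\lim\langle g,\varphi_i\rangle=\int Pg_0=0$, which is impossible.

The operators $\partial_\xi^{r+\kappa}$ span all homogeneous constant-coefficient operators of their order. Therefore

$$G:=\partial_\xi^{r+\kappa}g\ne0$$

for some $\xi$. Use orthonormal coordinates $(x_1,x')$ with $x_1$ along $\xi$.

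If $qG\neq0$ for every nonzero $q\in\mathcal P_r$, take $\mu=\kappa$ and $j_i=r$, and let the $\ell_i^r$ be a basis of $\mathcal P_r$. This is possible because $r$th powers of affine functions span $\mathcal P_r$.

Otherwise $qG=0$ for some polynomial $q\ne0$. We claim that a relation

$$\sum_{j=0}^rq_j(x')\,\partial_1^jG=0,\qquad\deg q_j\le j,\tag{A.3}$$

forces all $q_j$ to vanish. Given the claim, take $\mu=r+\kappa$. For each $j\le r$, choose a basis of the polynomials in $x'$ of degree at most $j$ consisting of $j$th powers of affine functions. This gives $\sum_{j=0}^r\binom{j+d-1}{d-1}=p_r$ independent distributions, as required.

To prove the claim, let $q_k$ be the last nonzero coefficient in (A.3). Regard $q$ as a polynomial in $x_1$, and let $q_*(x')$ be the product of $q_k$ and one nonzero coefficient of $q$.

Take a point of $\Omega$ at which $q_*\ne0$, and a box $I\times U\subset\Omega$ around it on which $q_*\ne0$. After shrinking $U$, there is a subinterval $I'\subset I$ with $q\ne0$ on $I'\times U$. Thus $G=0$ on $I'\times U$. If $k=0$, (A.3) gives $G=0$ on $I\times U$ directly. If $k\ge1$, the vector $\mathbf G=(G,\dots,\partial_1^{k-1}G)$ satisfies $\partial_1\mathbf G=H(x')\mathbf G$ with a smooth matrix $H$. Then $e^{-x_1H(x')}\mathbf G$ does not depend on $x_1$, and again $G=0$ on $I\times U$. So $G$ is supported in $\{q_*=0\}$.

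Let $\chi\in C_c^\infty(\mathbb R)$ equal 1 near 0, and put $\chi_\tau:=\chi(q_*(x')/\tau)$. For $\Psi\in C_c^\infty(\Omega)$,

$$\langle G,\Psi\rangle=\langle G,\chi_\tau\Psi\rangle=\pm\langle g,\chi_\tau\,\partial_1^{r+\kappa}\Psi\rangle.$$

As $\tau\to0$, the functions $\chi_\tau$ tend to zero boundedly almost everywhere. On each line $q_*$ has a bounded number of monotone pieces, so $\|\nabla\chi_\tau\|_{L^1(\Omega)}$ stays bounded. By (A.2), $\langle G,\Psi\rangle=0$. This contradicts $G\ne0$. □

Define weak norms and distances by

$$[F]_\kappa:=\sup_\psi\Big|\int_JF\psi\Big|,\qquad\gamma_\kappa(f,U):=\inf_{v\in U}[f-v]_\kappa.$$

The supremum is over $\psi\in C^1(J)$ with $\|\psi\|_\infty\le1$ and $\|\nabla\psi\|_\infty\le1$, and with $\int\psi=0$ if $\kappa=1$. Clearly $[F]_\kappa\le\|F\|$. All distances to $V\circ S$ considered below are infima of continuous functions of $S$, and hence measurable.

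We need van der Corput's sublevel estimate [see Carbery, Christ and Wright (1999)]: if $j\ge1$ and $|u^{(j)}|\ge1$ on an interval, then $\{|u|\le t\}$ has measure at most $C_jt^{1/j}$. Consequently, if $0\le j\le r$ and $|u^{(j)}|\ge1/2$ on an interval of length at most 1, then

$$\operatorname{Leb}\{|u|\le t\}\le Ct^{1/r}\qquad\text{for all }t>0.\tag{A.4}$$

The next proof produces polynomial factors by differentiating with respect to the warp. This idea is familiar from Leshno, Lin, Pinkus and Schocken (1993).

LEMMA 2. *There are $\sigma_0\in(0,1]$ and $C$ such that, for $\kappa\in\{0,1\}$, every $f\in L^2(J)$ with $f\in\mathcal K_\kappa$, every $V\subset L^2(\mathbb R^d)$ with $\dim V<p_r$, and all $0<\sigma\le\sigma_0$ and $t>0$,*

$$\operatorname{Leb}\{S\in\mathcal S_\sigma:\gamma_\kappa(f,V\circ S)\le t\}\le C\sigma^{D-1}t^{1/r}.$$

PROOF. Fix $g^\circ\in\mathcal K_\kappa$ and apply Lemma 1 to it. Choose $\Psi_1,\dots,\Psi_{p_r}\in C_c^\infty(\Omega)$ dual to the resulting distributions. Put $T_{i,\tau}(x):=x+\tau\ell_i(x)\xi$. For $g\in\mathcal K_\kappa$, affine $R$ near the identity, and $\tau$ near 0, set

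$$A_{ii'}(g,R,\tau):=\Big\langle\big(\partial_\xi^{\mu+j_i}(g\circ R)\big)\circ T_{i,\tau},\ \ell_i^{\,j_i}\Psi_{i'}\Big\rangle.$$

This is the pairing of $g$ with a test function that depends continuously in $C^1$ on $(R,\tau)$. So the matrix $A$ is continuous, and $A(g^\circ,\mathrm{id},0)$ is the identity. There are therefore a neighborhood $\mathcal N$ of $g^\circ$ and $\sigma_1\in(0,1]$ such that

$$\sum_{i'}|A_{ii'}-\delta_{ii'}|\le\tfrac12\qquad\text{for all }i,\ g\in\mathcal N,\ R\in\mathcal S_{\sigma_1},\ |\tau|\le\sigma_1.\tag{A.5}$$

We take $\sigma_1$ so small that $\det T_{i,\tau}=1+\tau\partial_\xi\ell_i$ lies in $[1/2,2]$ and that $R\circ T_{i,\tau}$ maps the supports of the $\Psi_{i'}$ into $\Omega$.

Finitely many such neighborhoods cover $\mathcal K_\kappa$. We may thus suppose that $f=P+g$ with $P\in\mathcal P_{r+\kappa-1}$ and $g\in\mathcal N$, and let constants depend on $g^\circ$.

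Since $\dim V<p_r$, there is a nonzero combination $\Psi=\sum_{i'}c_{i'}\Psi_{i'}$ such that $\Phi:=\partial_\xi^\mu\Psi$ is orthogonal to $V$. Normalize it so that $\max_{i'}|c_{i'}|=c_i=1$ for some $i$, and write $T_\tau:=T_{i,\tau}$. Put

$$w(R):=\int f(Rx)\,\Phi(x)\,dx.$$

For $S=R^{-1}$ near the identity and any $v\in V$,

$$w(R)=|\det R|^{-1}\int_J(f-v\circ S)(y)\,\Phi(Sy)\,dy.$$

If $\kappa=1$, then $\mu\ge1$ and $\Phi$ has integral zero. Hence, for either value of $\kappa$,

$$|w(R)|\le C\gamma_\kappa(f,V\circ R^{-1}).\tag{A.6}$$

Fix $R\in\mathcal S_{\sigma_1}$, and let $u(\tau):=\langle(\partial_\xi^\mu(f\circ R))\circ T_\tau,\Psi\rangle$. For any distribution $F$ we have

$$\partial_\xi(F\circ T_\tau)=(1+\tau\partial_\xi\ell_i)\,(\partial_\xi F)\circ T_\tau,\qquad\partial_\tau(F\circ T_\tau)=\ell_i\cdot(\partial_\xi F)\circ T_\tau.$$

The first identity gives

$$w(R\circ T_\tau)=(-1)^\mu(1+\tau\partial_\xi\ell_i)^\mu\,u(\tau).$$

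Now apply the second identity $j_i$ times. The polynomial $P$ drops out, whatever its size, because $\mu+j_i\ge r+\kappa$. By (A.5),

$$u^{(j_i)}(\tau)=\sum_{i'}c_{i'}A_{ii'}(g,R,\tau)\ge\tfrac12,\qquad|\tau|\le\sigma_1.$$

Let $\mathcal A$ be the set of inverses of the maps in the statement of the lemma. By (A.4) and (A.6), for each $R\in\mathcal S_{\sigma_1}$,

$$\operatorname{Leb}\{\tau\in[0,\sigma]:R\circ T_\tau\in\mathcal A\}\le Ct^{1/r}.$$

If $0\le\tau\le\sigma$ and $R\circ T_\tau\in\mathcal A$, then $R\in\mathcal S_{C\sigma}$. This set lies in $\mathcal S_{\sigma_1}$ when $\sigma_0$ is small. The map $R\mapsto R\circ T_\tau$ is linear in the entries of $R$, with determinant $(\det T_\tau)^d$. Fubini's theorem now gives

$$\sigma\operatorname{Leb}(\mathcal A)\le C\int_0^\sigma\operatorname{Leb}\{R\in\mathcal S_{C\sigma}:R\circ T_\tau\in\mathcal A\}\,d\tau\le C\sigma^Dt^{1/r}.$$

Inversion has bounded Jacobian near the identity, so the lemma follows. □

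PROOF OF THEOREM 1. We may assume $\mathcal E(f)>0$. Put $t:=(s\delta)^r$. It suffices to prove

$$P\big(\operatorname{dist}_J(f,V\circ S)<ct\,\mathcal E(f)\big)\le Cs,$$

since $c$ can be absorbed by rescaling $s$. For a dyadic cube $Q=y_Q+\eta J\subset J$, write $F^Q(z):=\eta^{d/2}F(y_Q+\eta z)$.

*Step 1: a bound on each cube.* We claim that, if $b>0$ and $f^Q/b\in\mathcal K_\kappa$, then

$$P\Big(\inf_{v\in V}\big[(f-v\circ S)^Q\big]_\kappa\le tb\Big)\le Cs.\tag{A.7}$$

Let $V_Q:=\{v(\eta\,\cdot):v\in V\}$ and $S_Q(z):=S(y_Q)/\eta+Bz$. The infimum in (A.7) equals $\gamma_\kappa(f^Q,V_Q\circ S_Q)$.

The density of $S_Q$ is at most $\eta^d(2\delta)^{-D}$. Its translation part lies in a cube of side $2(d+1)\delta/\eta$, and its linear part is $B$. So its support is covered by $C\eta^{-d}$ boxes of radius $\sigma_0\delta/2$, whose centers $S_0=(a_0,B_0)$ satisfy $|B_0-I|\le\delta$.

By Assumption 1, the map $S'\mapsto S_0^{-1}\circ S'$ sends such a box into $\mathcal S_{\sigma_0\delta}$, with Jacobian bounded above and below. Apply Lemma 2 to $f^Q/b$ and the space $V_Q\circ S_0$, and sum over the boxes. The probability in (A.7) is at most

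$$C\eta^{-d}\cdot\eta^d\delta^{-D}\cdot\delta^{D-1}t^{1/r}=Cs.$$

*Step 2: the case of a dominant term of degree $r$.* Let $\mathcal E_+:=\operatorname{dist}_J(f,\mathcal P_r)$, and suppose that $\mathcal E_+^2<\mathcal E(f)^2/2$. The projection of $f$ onto $\mathcal W_0^0$ has norm $b$, where $b^2=\mathcal E(f)^2-\mathcal E_+^2>\mathcal E_+^2$. Hence $f/b\in\mathcal K_0$ and $b^2\ge\mathcal E(f)^2/2$. Now (A.7), with $Q=J$ and $\kappa=0$, finishes the proof. From here on assume $\mathcal E_+^2\ge\mathcal E(f)^2/2$.

*Step 3: good cubes.* Let $b_Q$ be the norm of the projection of $f^Q$ onto $\mathcal W_0^1$. Then $\sum_Qb_Q^2=\mathcal E_+^2$. The squared norm of the projection of $f^Q$ onto $\mathcal W_k^1$ is the sum of $b_{Q'}^2$ over the set $\mathcal D_k(Q)$ of dyadic cubes $k$ generations below $Q$.

Call $Q$ good if $b_Q>0$ and $f^Q/b_Q\in\mathcal K_1$. Any other cube satisfies

$$b_Q^2\le\frac19\sum_{k\ge1}2^{-k/2}\sum_{Q'\in\mathcal D_k(Q)}b_{Q'}^2.$$

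The sum of the right side over all $Q$ is at most $\mathcal E_+^2/(9(\sqrt2-1))<\mathcal E_+^2/2$. Therefore

$$\sum_{Q\text{ good}}b_Q^2\ge\mathcal E_+^2/2.\tag{A.8}$$

*Step 4: summation.* Let $\psi$ be admissible for $[\cdot]_1$. Then $\bar\psi_0=0$ and $\|\bar\psi_{k+1}-\bar\psi_k\|\le\sqrt d\,2^{-k}$. Expanding in martingale differences and using the Cauchy–Schwarz inequality, we get

$$[F]_1^2\le2d\sum_{k\ge0}2^{-k}\|\bar F_{k+1}-\bar F_k\|^2.$$

Apply this to each $F^Q$ and sum over $Q$. The result is $\sum_Q[F^Q]_1^2\le4d\|F\|^2$. Writing $\gamma_Q$ for the infimum in (A.7) with $\kappa=1$, we obtain

$$\sum_Q\gamma_Q^2\le4d\operatorname{dist}_J(f,V\circ S)^2.$$

By (A.7),

$$\mathbb E\sum_{Q\text{ good}}b_Q^2\,1\{\gamma_Q\le tb_Q\}\le Cs\sum_{Q\text{ good}}b_Q^2.$$

By Markov's inequality, with probability at least $1-2Cs$, the good cubes with $\gamma_Q>tb_Q$ carry at least half of the sum in (A.8). On this event

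$$4d\operatorname{dist}_J(f,V\circ S)^2\ge t^2\mathcal E_+^2/4\ge t^2\mathcal E(f)^2/8.\qquad\square$$

PROOF OF PROPOSITION 1. For $d=1$, take $f=e^x$ and $V=e^x\mathcal P_{r-1}$. Then $V\circ S=e^{Bx}\mathcal P_{r-1}$. Taylor expansion of $e^{(1-B)x}$ gives $\operatorname{dist}_J(f,V\circ S)\le C|B-1|^r$, and $B-1$ is uniform on $[-\delta,\delta]$.

For $d\ge2$, take $f=x_1^r$, and let $V$ be spanned by all monomials of degree at most $r$ except $x_2^r$. The coefficient of $x_2^r$ in $f\circ S^{-1}$ is $((B^{-1})_{12})^r$. Hence $\operatorname{dist}_J(f,V\circ S)\le C|(B^{-1})_{12}|^r$. The density of $B^{-1}$ is at least $c\delta^{-d^2}$ on $\{|B'-I|\le\delta/2\}$, which gives the assertion. □

PROOF OF THEOREM 2. For $v\in L^2(J_1)$, a change of variables gives

$$\|m_j^*-v\|_{L^2(J_1)}=\big\|m_j-|\det B_j|^{1/2}\,v\circ S_j\big\|_{L^2(S_j^{-1}J_1)}.\tag{A.9}$$

Also $J\subset S_j^{-1}J_1\subset J_2$. Taking $V=\mathcal P_{r-1}$ proves (i).

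For (ii) we bound a smallest singular value by distances to spans, as in Rudelson and Vershynin (2008). Number the curves so that $\mathcal E(m_j)$ is nonincreasing. Split the indices into consecutive blocks of length $L+1$, discarding any remainder. Let $\epsilon_k:=\mathcal E(m_{k(L+1)})$ be the smallest value in block $k$. Then

$$N\Delta^2\le(L+1)\sum_k\epsilon_k^2.$$

Let $\pi_k$ be the smallest distance from a curve $m_j^*$ of block $k$ to the span of the other $L$ warped curves of that block. Given the other warps, this span is a fixed space of dimension less than $p_r$. By (A.9) and Theorem 1,

$$P\big(\pi_k<(s\delta)^r\epsilon_k\big)\le(L+1)Cs.\tag{A.10}$$

Now let $\dim V\le L$. The projections onto $V$ of the warped curves in block $k$ satisfy a linear relation with a unit coefficient vector $(c_j)$. Some $c_j^2$ is at least $1/(L+1)$, so

$$\sum_{j\in\text{block }k}\operatorname{dist}_{J_1}(m_j^*,V)^2\ge\Big\|\sum_jc_jm_j^*\Big\|^2_{L^2(J_1)}\ge\frac{\pi_k^2}{L+1}.$$

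Hence $N\Lambda_L\ge(L+1)^{-1}\sum_k\pi_k^2$. By (A.10) and Markov's inequality, $\sum_k\pi_k^2\ge\frac12(s\delta)^{2r}\sum_k\epsilon_k^2$ with probability at least $1-2(L+1)Cs$. Rescaling $s$ proves (ii). □

From now on, constants may depend on all fixed parameters but not on $n$, $N$ or $h$. For matrices, $\|\cdot\|$ is the Frobenius norm. Thus $\operatorname{res}(X)$ is the squared distance from $X$ to the matrices of rank at most $L$. For $\operatorname{res}(M)=0$, part (i) of the next lemma is due to Schott (1984).

LEMMA 3. *Let $Z=M+\Xi$ be an $N\times h$ matrix, where $N,h>L$, the matrix $M$ is fixed, and $\Xi$ has independent standard normal entries.*

(i) *$\operatorname{res}(Z)$ is stochastically no larger than a $\chi^2_\vartheta$ variable with noncentrality $\operatorname{res}(M)$.*

(ii) *$\operatorname{res}(Z)\ge\vartheta+\frac12\operatorname{res}(M)-\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le C\sqrt{Nh}$.*

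PROOF. (i) Rotate the columns so that $Z=(Z_1,Z_2)$, where $Z_1$ has $L$ columns and $\|\mathbb EZ_2\|^2=\operatorname{res}(M)$. Let $\Pi$ project onto the column space of $Z_1$, which has dimension $L$ almost surely. Then $\operatorname{res}(Z)\le\|(I-\Pi)Z_2\|^2$. Given $Z_1$, the right side is $\chi^2_\vartheta$ with noncentrality at most $\operatorname{res}(M)$.

(ii) By transposition we may assume $h\le N$. We have $\operatorname{res}(Z)=\min_Q\|ZQ\|^2$, where $Q$ runs over orthogonal projections of rank $h-L$. Put $\Sigma:=\Xi'\Xi-NI$. For every such $Q$,

$$\|\Xi Q\|^2\ge\vartheta-|\operatorname{tr}\Sigma|-L\|\Sigma\|_{\rm op}.$$

Here $\mathbb E|\operatorname{tr}\Sigma|\le\sqrt{2Nh}$. All singular values of $\Xi$ lie within $\sqrt h+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Hence $\mathbb E\|\Sigma\|_{\rm op}\le C\sqrt{Nh}$.

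Let $U$ project onto $L$ leading left singular vectors of $M$, and put $M_2:=(I-U)M$. Then $\|M_2\|^2=\operatorname{res}(M)\le\|MQ\|^2$, and

$$\langle MQ,\Xi\rangle=\langle MQ,U\Xi\rangle+\operatorname{tr}(M_2'\Xi)-\operatorname{tr}\big((I-Q)M_2'\Xi\big).$$

Thus $|\langle MQ,\Xi\rangle|\le z\|MQ\|$, where, with $0/0:=0$,

$$z:=\|U\Xi\|+\frac{|\operatorname{tr}(M_2'\Xi)|+\sqrt L\,\|M_2'\Xi\|}{\|M_2\|}.$$

The variable $z$ does not depend on $Q$, and $\mathbb Ez^2\le Ch\le C\sqrt{Nh}$. Finally,

$$\|MQ\|^2-2z\|MQ\|\ge\tfrac12\operatorname{res}(M)-2z^2.$$

Take $\zeta:=|\operatorname{tr}\Sigma|+L\|\Sigma\|_{\rm op}+2z^2$. □

We also use a standard second-moment bound [see Ingster and Suslina (2003)]. Shift a standard normal vector in $\mathbb R^q$ by independent random signs multiplied by $(\lambda/q)^{1/2}$. The likelihood ratio has second moment $\cosh^q(\lambda/q)\le e^{\lambda^2/(2q)}$. So the probability of any event changes by at most

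$$\big(e^{\lambda^2/(2q)}-1\big)^{1/2}.\tag{A.11}$$

The squared norm of the shifted vector is $\chi^2_q$ with noncentrality $\lambda$.

PROOF OF THEOREM 3. (i) Under $H_0$ all $m_j^*$ lie in $\mathcal P_{r-1}$, so $\operatorname{res}(M)=0$. Apply Lemma 3(i) conditionally on the warps.

(ii) The warps change Sobolev norms by bounded factors, and $h_*^{-\nu/d}\le\rho$. Assumption 2 and the triangle inequality give

$$\big(\operatorname{res}(M)/(nN)\big)^{1/2}\ge\Lambda_L^{1/2}-C\rho.$$

By Theorem 2, there is $c_1>0$ such that $\Lambda_L^{1/2}\ge c_1\Delta$ with probability at least $1-\beta/2$. On this event, for large $K$,

$$\operatorname{res}(M)\ge(c_1K/2)^2\,nN\rho^2\ge cK^2\sqrt{Nh_*}.$$

By Chebyshev's inequality the critical value is at most $\vartheta+(2Nh_*/\alpha)^{1/2}$. By Lemma 3(ii) and Markov's inequality, the conditional probability of acceptance is at most $\beta/2$ once $K$ is large enough.

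(iii) Let $k:=\lceil(n\sqrt N)^{2/(4\nu+d)}\rceil$, and divide $J$ into $k^d$ equal cubes $Q$. Take $\psi\in C_c^\infty(\Omega)$ of unit norm and orthogonal to $\mathcal P_{r-1}$. Let $\psi_Q$ be its unit-norm copy on $Q$. With independent random signs, put

$$m_j:=c_0k^{-\nu-d/2}\sum_Q\pm\psi_Q.$$

For small $c_0$ we have $m\in\mathcal F$. Each $\mathcal E(m_j)$ equals $c_0k^{-\nu}$, so $\Delta\ge c\rho$. Compare with $m=0$ by (A.11), with $q=Nk^d$ and $\lambda=nNc_0^2k^{-2\nu}$. Since $\lambda^2/q\le c_0^4$, the average power of a level $\alpha$ test is below $1-\beta$ when $c_0$ is small. □

PROOF OF THEOREM 4. Projection does not increase distances, so $\operatorname{res}(M)\le nN\Lambda_L$. By Lemma 3(i) and (A.11), there is $c_2>0$ such that the power is at most $\alpha'$ whenever

$$nN\Lambda_L\le c_2\sqrt\vartheta\qquad\text{for every choice of the warps.}\tag{A.12}$$

(i) We use Følner's averaging construction. Write the inverses of the members of $\mathcal T$ as $x\mapsto a_i+b_ix$. The $b_i$ generate a finitely generated free abelian subgroup of $(0,\infty)$. A large box $\Gamma$ in this group makes $\max_i|b_i\Gamma\,\triangle\,\Gamma|/|\Gamma|$ as small as we please. Put

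$$f(x):=(2/|\Gamma|)^{1/2}\sum_{\lambda\in\Gamma}\cos(\omega\lambda x).$$

By Dirichlet's approximation theorem, we can let $\omega\to\infty$ in such a way that $\omega\lambda a_i\to0$ modulo $2\pi$ for all $\lambda\in\Gamma$ and all $i$. Cosines with distinct positive $\lambda$ are asymptotically orthogonal to each other and to $\mathcal P_{r-1}$. Hence $\mathcal E(f)\to1$ and

$$\|f(a_i+b_i\,\cdot)-f\|^2_{L^2(J_1)}\to|J_1|\,\frac{|b_i\Gamma\,\triangle\,\Gamma|}{|\Gamma|}.$$

Taking $V=\operatorname{span}\{f\}$ proves the first assertion.

For the second, let $m_j:=3K\rho f$ for all $j$. Then $\Delta\ge K\rho$, and $m\in\mathcal F$ once $n\sqrt N$ is large. For $h=h_*$ we have $nN\rho^2\le\sqrt{2\vartheta}$. Thus $nN\Lambda_L\le9K^2\varepsilon^2\sqrt{2\vartheta}$, and (A.12) holds if $\varepsilon$ was chosen small enough.

(ii) Let $q:=\lfloor r/2\rfloor+1$, so that $q-1+k=r$ and $q-1<r\le2q-1$. Define

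$$f(x):=\sum_{i\ge0}\varepsilon^i\frac{x^{q-1+iq}}{(q-1+iq)!},$$

and let

$$V:=\operatorname{span}\{f',\dots,f^{(q-1)}\}+\operatorname{span}\{x^{q-1+iq}:0\le i<k\}.$$

Then $\dim V\le r$, and $f$ is bounded in $H^\nu(J_2)$ uniformly in $\varepsilon\le1$. The term $i=0$ lies in $\mathcal P_{r-1}$ and the term $i=1$ does not. So $\mathcal E(f)\ge c\varepsilon$ for small $\varepsilon$.

Truncating the series after $k$ terms shows that every dilate $f(bx)$ with $b$ bounded, including $f$ itself, lies within $C\varepsilon^k$ of $V$. Moreover, $f^{(q)}=\varepsilon f$. Comparing initial values at $x=0$ gives

$$f(a+x)=\sum_{i=0}^{q-1}f^{(q-1-i)}(a)\,f^{(i)}(x).$$

The terms with $i\ge1$ lie in $V$, and the coefficient of $f$ is bounded. So the translates also lie within $C\varepsilon^k$ of $V$.

Letting every $m_j$ be a small fixed multiple of $f$ proves the first assertion. Since $\vartheta\ge N/2$, condition (A.12) holds for $\varepsilon=c_3(n\sqrt N)^{-1/(2k)}$ with $c_3$ small. This proves the second. □
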